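# k-Nearest-Neighbor Divergence Estimation Under Data-Dependent Linear Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which linear transformations can be fitted to the data without losing consistency of the $k$-nearest-neighbor ($k$-NN) divergence estimator on $\mathbb R^d$. No smoothness is assumed. A strong law holds uniformly over all transformations with subexponential condition number. This range is sharp for $k<d$, while for $k\ge d$ and densities of finite entropy no restriction is needed. All possible limits of the mean are identified. As a consequence, whitening by the sample covariance is strongly consistent under a finite moment of order $2(d-1)/(d+1)$, and this condition is exact. With heavier tails, the whitened estimator can converge to a multiple of a marginal divergence, on coordinates selected by water-filling.

**Index Terms**—Divergence, heavy tails, Kullback–Leibler, metric learning, nearest-neighbor, uniform consistency, whitening.

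## I. INTRODUCTION

### A. Linear Preprocessing in Divergence Estimation

Let $P$ and $Q$ be distributions on $\mathbb R^d$, $d\ge2$, with densities $p$ and $q$. Their divergence

$$D(p\|q)=\int p(x)\log\frac{p(x)}{q(x)}\,dx \tag{1}$$

is invariant under invertible linear maps. The $k$-NN estimator of Wang, Kulkarni, and Verdú [15] is not. To reduce its bias, they propose to whiten the pooled sample first [15, Sec. III-B]. The proposal is supported by simulations but is not covered by their theorems.

We ask whether whitening, or any other linear map computed from the same data, preserves consistency. Two things can go wrong. The map may exploit accidental alignments among the sample points. It may also stretch the neighborhoods until they no longer shrink. The latter is a real possibility in [15], whose hypotheses allow infinite variance and hence an arbitrarily ill-conditioned sample covariance. We find the exact threshold for each effect.

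### B. Earlier Work

The estimator of [15] descends from the entropy estimator of Kozachenko and Leonenko [6]. Gaps in early consistency proofs for such estimators were noted in [13], and no theorem of [15] is used here. Bulinski and Dimitrov [3] proved mean-square consistency under conditions on maximal functions of the densities. For entropy, Devroye and Györfi [4] proved strong consistency under compact support and showed that $L^1$ consistency is equivalent to a logarithmic moment. Rates and efficiency for smooth densities are studied in [1], [16]. These results concern a metric fixed in advance.

Learned metrics and fitted ellipsoids are used for bias reduction in [9], [10], [12]. In classification, Hatko [5] proved consistency for random norms that are independent of the sample and come from a bounded family. Biau *et al.* [2] obtained affine invariance in regression through a different, combinatorial distance. We know of no earlier consistency theorem for a fixed-$k$ divergence estimator that permits arbitrary dependence of the matrix on the data and unbounded condition numbers.

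### C. The Transformed Estimator

Let $\{X_i\}$ and $\{Y_j\}$ be independent i.i.d. sequences from $p$ and $q$. We observe $n$ and $m=m(n)$ points, respectively. Throughout, $k$ is fixed and $m/n\to\lambda\in(0,\infty)$.

For a symmetric positive definite matrix $S$, put $\|z\|_S=\|S^{-1}z\|$. In this norm, let $\rho_S(i)$ be the $k$-NN distance from $X_i$ to the other $X$ points, and $\nu_S(x)$ the $k$-NN distance from $x$ to the $Y$ points. Define

$$\hat D_n(S)=\frac dn\sum_{i=1}^n\log\frac{\nu_S(X_i)}{\rho_S(i)}+\log\frac m{n-1}. \tag{2}$$

Applying the estimator of [15] after a map $x\mapsto Ax+x_0$ gives (2) with $S=(A^TA)^{-1/2}$. The whitened estimator is

$$\hat D_n^\circ=\hat D_n(\hat C^{1/2}), \tag{3}$$

where $\hat C$ is the sample covariance matrix of all $n+m$ points.

If $S$ has eigenvalues $a_1\le\dots\le a_d$, its condition number and its *elongation* are

$$\kappa(S)=\frac{a_d}{a_1},\qquad \mathcal E(S)=\prod_{j=1}^d\frac{a_d}{a_j}. \tag{4}$$

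Note that $\kappa\le\mathcal E\le\kappa^{d-1}$.

### D. Paper Organization

Section II treats general transformations, Section III treats whitening, and Section IV gives examples. All proofs are in the Appendix.

## II. ANALYSIS

*Definition 1:* The pair $(p,q)$ is *admissible* if, for some $\eta>0$,

$$D(p\|q)<\infty,\qquad \int p\log^+p<\infty,\qquad \mathbb E\|X_1\|^\eta+\mathbb E\|Y_1\|^\eta<\infty. \tag{5}$$

All pairs below are assumed admissible. Write $\Delta_n(S)=\mathbb E\hat D_n(S)$, a nonrandom function of $S$. The first theorem says when no choice of $S$ can separate the estimate from this function.

*Theorem 1:* Let $1\le K_n\le\infty$ and $\mathcal R_n=\sup_{\kappa(S)\le K_n}|\hat D_n(S)-\Delta_n(S)|$.

(a) If $\log K_n=o(n)$, then $\mathcal R_n\to0$ almost surely (a.s.).

(b) If $k\ge d$ and $\int q\log^+q<\infty$, then $\mathcal R_n\to0$ a.s., even for $K_n=\infty$.

(c) If $k<d$ and $\log K_n\ne o(n)$, then $\limsup\mathcal R_n>0$ a.s.

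(d) For every nonrandom sequence $S_n$, $\hat D_n(S_n)-\Delta_n(S_n)\to0$ in probability.

It remains to describe $\Delta_n$. Since (2) is unchanged when $S$ is multiplied by a scalar, we may take $S$ in the set $\mathcal S_n$ defined by

$$\prod_{j=1}^d\min\{a_j,1\}=\frac1n. \tag{6}$$

Then $1/n\le a_1\le n^{-1/d}$.

*Definition 2:* Matrices $S_n\in\mathcal S_n$, indexed by an infinite set of integers, *have a limiting shape* if their ordered eigenvalues converge to limits $a_j^*\in[0,\infty]$ and corresponding orthonormal eigenvectors converge.

Every sequence has a subsequence with a limiting shape. Given a shape, let $r\ge1$ be the number of zero limits and $W$ the span of the first $r$ limiting eigenvectors. In the limiting basis write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$. For integrable $g$ set

$$\Lambda_g(x,t)=\theta v_r\int g(x',y'')\Big(t^2-\sum_{j>r}\frac{(y_j-x_j)^2}{(a_j^*)^2}\Big)_+^{r/2}dy'', \tag{7}$$

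where $v_r$ is the volume of the unit ball of $\mathbb R^r$, $\theta=\prod_{j>r}\max\{1,1/a_j^*\}$, and $1/\infty=0$. For $r=d$ this reads $v_dt^dg(x)$. Let $\Pi(u)=e^{-u}\sum_{l<k}u^l/l!$.

*Theorem 2:* If $S_n$ has a limiting shape, then $\Delta_n(S_n)$ converges to the finite number

$$L=\log\lambda+d\int_0^\infty\!\!\int\big[\Pi(\lambda\Lambda_q(x,t))-\Pi(\Lambda_p(x,t))\big]p(x)\,dx\,\frac{dt}t. \tag{8}$$

If every $a_j^*$ is $0$ or $\infty$, then $L$ equals

$$L_W=\frac dr\,D(p_W\|q_W)-\frac{d-r}r\log\lambda, \tag{9}$$

where $p_W,q_W$ are the densities of the orthogonal projections on $W$.

Thus directions with $a_j^*=\infty$ become invisible to the estimator. The factor $d/r$ reflects the familiar scaling of neighbor distances on $r$-dimensional data [7].

*Corollary 1:* Let $S_n$ depend on the data in any measurable way. If $\mathcal E(S_n)/n\to0$ a.s. (in probability), then $\hat D_n(S_n)\to D(p\|q)$ a.s. (in probability). Conversely, if $S_n$ is nonrandom and $\mathcal E(S_n)\ne o(n)$, then consistency in probability fails for some pair of uniform densities on boxes.

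The next consequence justifies searching for an informative projection on the sample that is also used to evaluate it.

*Corollary 2:* Let $k\ge d$, $\int q\log^+q<\infty$, and $1\le r<d$. Let $\hat D_n^W$ be the $r$-dimensional Euclidean estimator computed from the data projected on $W$. Then

$$\sup_{\dim W=r}\big|\hat D_n^W-D(p_W\|q_W)\big|\to0\quad\text{a.s.}$$

## III. WHITENING

### A. The Critical Moment

Define

$$\alpha_d=\frac{2(d-1)}{d+1}. \tag{10}$$

*Theorem 3:* We have $\hat D_n^\circ\to D(p\|q)$ a.s. if

$$\mathbb E\|X_1\|^{\alpha_d}+\mathbb E\|Y_1\|^{\alpha_d}<\infty, \tag{11}$$

and in probability if

$$t^{\alpha_d}\big(\mathbb P[\|X_1\|>t]+\mathbb P[\|Y_1\|>t]\big)\to0\quad\text{as }t\to\infty. \tag{12}$$

Both conditions are exact as soon as one coordinate is allowed to have heavy tails. The coordinates need not be independent.

*Theorem 4:* Suppose that the first $d-1$ coordinates have finite variance under $p$ and $q$. Let $W$ be the span of their axes, and suppose that $L_W\ne D(p\|q)$. Then $\hat D_n^\circ$ is strongly consistent if and only if (11) holds. It is consistent in probability if and only if (12) holds.

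### B. The Limit Under Heavier Tails

*Theorem 5:* Let $p$ and $q$ be product densities. Suppose that each coordinate $j$ either has finite variance under both, in which case put $\beta_j=0$, or satisfies

$$\mathbb P[|X_{1j}|>t]+\mathbb P[|Y_{1j}|>t]=t^{-s_j+o(1)},\qquad 0<s_j<2,$$

in which case put $\beta_j=1/s_j-1/2$. Define the water level $\omega$ by

$$\sum_{j=1}^d(\omega-\beta_j)^+=1. \tag{13}$$

If no $\beta_j$ equals $\omega$, then $\hat D_n^\circ\to L_W$ a.s., where $W$ is spanned by the axes with $\beta_j<\omega$.

### C. Restoring Consistency

*Corollary 3:* Compute $\hat C$ from only the first $\ell_n$ points of each sample, where $\ell_n\to\infty$ and $\ell_n=n^{o(1)}$. Then (3) is affine invariant and strongly consistent for every admissible pair.

By Corollary 1, strong consistency also holds for any scatter estimate with an a.s. positive definite limit.

## IV. EXAMPLES

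The following examples are consequences of the theorems. In all of them $m=n$.

*An irrelevant coordinate.* Take two distinct nondegenerate Gaussian product densities on $\mathbb R^{d-1}$, with divergence $D$. Append an independent standard Cauchy coordinate to both. The divergence is still $D$, and the unwhitened estimator is strongly consistent. Table I shows the effect of whitening.

**TABLE I.** Whitening with one Cauchy coordinate

| Dimension | $\alpha_d$ | Behavior of $\hat D_n^\circ$ |
|---|---|---|
| $2$ | $2/3$ | converges a.s. to $D$ |
| $3$ | $1$ | not consistent in probability |
| $d\ge4$ | $>1$ | converges a.s. to $\frac d{d-1}D$ |

*A relevant coordinate.* For $d\ge4$, make the Gaussian parts equal and shift the Cauchy coordinate under $q$. The divergence can be arbitrarily large, yet $\hat D_n^\circ\to0$ a.s. If instead all coordinates are independent Cauchy variables, Theorem 5 gives consistency. The damage comes from unequal tails.

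*Strong correlation.* Let $C_\varrho$ have unit diagonal and off-diagonal entries $\varrho\in(0,1)$. Let $e=(1,\dots,1)/\sqrt d$, and apply $C_\varrho^{1/2}$ to the pair $N(0,I)$, $N(e,I)$. The divergence is $1/2$. Up to a slight rescaling of the mean, this is the model of [15, Figs. 5 and 6]. The unwhitened estimator corresponds to $S=C_\varrho^{-1/2}$. For $\varrho=\varrho_n$, it tends in probability to $1/2$ if $n^2(1-\varrho_n)\to\infty$, and to $d/2$ if $n^2(1-\varrho_n)\to0$. This is an asymptotic counterpart of the overestimation reported there.

## APPENDIX

The letters $c,C$ denote positive constants that do not depend on $n$ or $S$, and $n$ is taken large. We write $B_S(x,t)=\{y:\|y-x\|_S\le t\}$. We use two standard results.

- *McDiarmid's inequality* [11]: if a function of $N$ independent variables changes by at most $\delta$ when one variable is replaced, it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(N\delta^2)}$.
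- *The Marcinkiewicz–Zygmund law* [8]: if $\xi_i$ are i.i.d. and $\mathbb E|\xi_1|^s<\infty$ with $0<s<1$, then $\sum_{i\le n}\xi_i=o(n^{1/s})$ a.s.

### A. Auxiliary Results

Let $\mu$ be the multivariate Cauchy law, with density proportional to $(1+\|x\|^2)^{-(d+1)/2}$. By (5), $D(P\|\mu)<\infty$. The orthogonal projections of $\mu$ are again Cauchy, so their densities are uniformly bounded. Projecting on the axes with $a_j\le1$ and using (6) gives

$$\mu(B_S(y,t))\le C\max\{t,t^d\}/n,\qquad S\in\mathcal S_n. \tag{14}$$

Let $\Omega_n$ be the event that all $n+m$ points have norm at most $n^{3/\eta}$. Then $\mathbb P[\Omega_n^c]=O(n^{-2})$, so a.s. $\Omega_n$ holds for all large $n$.

*Lemma 1:* Let $P_1,P_0$ be probability measures with $D(P_1\|P_0)<\infty$. A family of functions $h\ge0$ satisfying $P_0[h>u]\le Ce^{-cu}$ for all $u\ge0$ is uniformly integrable under $P_1$.

*Proof:* Let $f=dP_1/dP_0$. Splitting according to whether $f\ge e^{ch/2}$ gives

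$$\int_{h>M}h\,dP_1\le\frac2c\int_{f>e^{cM/2}}f\log f\,dP_0+\int_{h>M}he^{ch/2}dP_0.$$

Both terms vanish uniformly as $M\to\infty$. □

*Lemma 2:* The variables $\log\nu_S(X_1)$ and $\log\rho_S(1)$, for large $n$ and $S\in\mathcal S_n$, are uniformly integrable.

*Proof:* It suffices to treat $\nu$, because $\rho$ is the case $q=p$, $m=n-1$. Let $Z$ be independent of the $Y$ sequence.

If $Z\sim\mu$, then (14) and a union bound give $\mathbb P[\nu_S(Z)\le t]\le Ct$ for $t\le1$. Lemma 1, with $P_1=P\otimes Q^{\mathbb N}$ and $P_0=\mu\otimes Q^{\mathbb N}$, handles the negative part of the logarithm.

For the positive part take $Z\sim Q$, $t\ge1$, and $R=t^{1/(2d)}$. In the eigenbasis of $S$, divide the $j$th edge of $[-R,R]^d$ into $N_j=\lceil2R\sqrt d/(ta_j)\rceil$ equal parts. Each resulting box has $S$-diameter at most $t$.

If $N_1=1$, there is only one box. Then $\nu_S(Z)>t$ forces one of $Z,Y_1,\dots,Y_k$ to lie outside it, which has probability at most $CR^{-\eta}$.

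If $N_1>1$, then $N_1\le4R\sqrt d/(ta_1)$, and $N_j\le4R\sqrt d/\min\{a_j,1\}$ for all $j$. By (6), there are at most $Cnt^{-1/2}$ boxes. A box of $Q$-measure $u$ contains $Z$ and fewer than $k$ of the $Y$ points with probability

$$u\,\mathbb P[\mathrm{Bin}(m,u)<k]=\sum_{l=1}^k\frac l{m+1}\mathbb P[\mathrm{Bin}(m+1,u)=l]\le\frac k{m+1}.$$

In both cases $\mathbb P[\nu_S(Z)>t]\le C(t^{-\eta/(2d)}+t^{-1/2})$. Apply Lemma 1 with $P_0=Q\otimes Q^{\mathbb N}$. □

For $b>0$, let $\tilde D_n(S)$ be (2) with every neighbor distance clipped to $[n^{-b},n^b]$. Lemma 2 gives

$$\sup_{S\in\mathcal S_n}\mathbb E|\tilde D_n(S)-\hat D_n(S)|\to0. \tag{15}$$

*Lemma 3:* For every $b>0$, $\sup_{S\in\mathcal S_n}|\tilde D_n(S)-\Delta_n(S)|\to0$ a.s.

*Proof:* Let $G^X(t)$ and $G^Y(t)$ be the fractions of indices $i$ with $\rho_S(i)>t$ and $\nu_S(X_i)>t$, respectively. Then

$$\tilde D_n(S)=d\int_{n^{-b}}^{n^b}[G^Y(t)-G^X(t)]\frac{dt}t+\log\frac m{n-1}. \tag{16}$$

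Put $w=n^{1/8}$ and $\pi_n=P[p>wq]$. Since $D(p\|q)<\infty$, we have $\pi_n\log n\to0$.

*Step 1:* We show that for each $S$ and $t$, and for $G=G^X(t)$ or $G^Y(t)$,

$$\mathbb P\big[|G-\mathbb EG|>\pi_n+3/w\big]\le Ce^{-cw}. \tag{17}$$

Any $B_S(y,t)$ can be covered by $5^d$ sets of $S$-diameter at most $t$. This covering plays the role of Stone's cones [14]. Each of the sets contains at most $k$ points with $\rho_S(i)>t$. Hence replacing one $X_i$ changes $G^X(t)$ by at most $C/n$, and McDiarmid's inequality gives (17).

Given the $Y$ sample, $G^Y(t)$ is an average of i.i.d. indicators with mean $H=P\{x:\nu_S(x)>t\}$. It is therefore within $1/w$ of $H$, except with probability $2e^{-2w^6}$. Split $H=H_1+H_2+H_3$ according to the position of $x$.

1. The set $\{p>wq\}$ contributes $0\le H_1\le\pi_n$.
2. The set $\{p\le wq,\ Q(B_S(x,t))>w/m\}$ contributes $H_2$. Chernoff's bound gives $\mathbb EH_2\le e^{-w/8}$, so $H_2\le1/w$ except with probability $we^{-w/8}$.
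3. The remaining set $A$ contributes $H_3$. A set of $S$-diameter at most $t$ that meets $A$ has $Q$-measure at most $w/m$. Thus $P(A\cap B_S(y,t))\le5^dw^2/m$ for every $y$. Replacing one $Y_j$ changes $H_3$ by at most twice this amount. So $|H_3-\mathbb EH_3|\le1/w$ except with probability $2e^{-cw^2}$.

This proves (17).

*Step 2:* Integrating in (16), we obtain

$$|\tilde D_n(S)-\mathbb E\tilde D_n(S)|\le4db(\pi_n+3/w)\log n+\xi_n(S),$$

where $\xi_n(S)\ge0$ collects the exceptional values of $t$ and $\mathbb E\xi_n(S)\le Ce^{-cw}\log n$. Hence the left side tends to zero a.s., uniformly over any nonrandom family of polynomially many matrices.

Since $\|S^{-1}\|\le n$ on $\mathcal S_n$, there is such a family in $\mathcal S_n$ whose inverses approximate every $S^{-1}$ within $n^{-b-1-3/\eta}$. On $\Omega_n$, the approximation changes each neighbor distance by at most $2n^{-b-1}$, and so changes $\tilde D_n$ by at most $4d/n$. Off $\Omega_n$ the change is $O(\log n)$, so the expectation also changes by $o(1)$. Now use (15). □

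The next lemma controls what the clipping removes. Put $\gamma(X_i)=\max\{1,\frac{dP}{d\mu}(X_i)\}$ and $\gamma(Y_j)=\max\{1,\frac{dQ}{d\mu}(Y_j)\}$. Call a list $(U_1,V_1),\dots,(U_d,V_d)$ of pairs of sample points *free* if each $U_l$ differs from $V_l$ and from all points in earlier pairs.

*Lemma 4:* There is a constant $b_0$ such that a.s., for all large $n$, any two distinct sample points satisfy

$$\|U-V\|\ge n^{-b_0}\gamma(U)^{-2}, \tag{18}$$

and every free list and every unit vector $e$ satisfy

$$\max_l|\langle e,U_l-V_l\rangle|\ge n^{-b_0}\prod_l\gamma(U_l)^{-2}. \tag{19}$$

*Proof:* Let $U$ be a sample point and $H$ a fixed proper affine subspace. Then

$$\mathbb P[\gamma(U)^2\operatorname{dist}(U,H)\le\epsilon]\le\sqrt\epsilon\int\operatorname{dist}(x,H)^{-1/2}\mu(dx)\le C\sqrt\epsilon.$$

The last step follows by enlarging $H$ to a hyperplane and projecting on its normal.

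In a free list, $H_l=V_l+\operatorname{span}\{U_s-V_s:s<l\}$ is independent of $U_l$. Take $\epsilon=n^{-4d-4}$ and sum over the $O(n^{2d})$ lists. By the Borel–Cantelli lemma, eventually $\operatorname{dist}(U_l,H_l)>\epsilon\gamma(U_l)^{-2}$ for all lists and all $l$. The case $l=1$ gives (18).

The product of these $d$ distances is $|\det(U_1-V_1,\dots,U_d-V_d)|$. Expand the determinant in an orthonormal basis containing $e$. On $\Omega_n$ it is at most $d!\,(2n^{3/\eta})^{d-1}\max_l|\langle e,U_l-V_l\rangle|$ in absolute value, which gives (19). □

*Lemma 5:* Let $N=n+m$.

(i) For every vector $u$ and sample point $Z$, $u^T\hat Cu\ge\langle u,Z-X_1\rangle^2/(2N)$.

(ii) There is a nonrandom $c_0>0$ such that a.s. $\hat C\succeq c_0I$ for large $n$.

(iii) If coordinate $j$ has a finite moment of order $\alpha<2$ under $p$ and $q$, then $\hat C_{jj}=o(n^{2/\alpha-1})$ a.s. If it has finite variance under both, then a.s. $\hat C_{jj}$ is eventually below a nonrandom constant.

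*Proof:* We have $(N-1)u^T\hat Cu=\min_s\sum_Z(\langle u,Z\rangle-s)^2$. Keeping two terms gives (i). Taking $s=0$ gives (iii), by the Marcinkiewicz–Zygmund law and the strong law. With $\zeta_i=X_{2i}-X_{2i-1}$, grouping the terms in pairs gives

$$(N-1)\hat C\succeq\frac12\sum_{i\le n/2}\zeta_i\zeta_i^T1\{\|\zeta_i\|\le1\}.$$

The summands have a positive definite mean, because $\zeta_1$ has a density and gives positive mass to the unit ball. The strong law gives (ii). □

In particular, $\kappa(\hat C^{1/2})$ grows at most polynomially. Once Theorem 1(a) is proved, it follows that

$$\hat D_n^\circ-\Delta_n(\hat C^{1/2})\to0\quad\text{a.s.} \tag{20}$$

### B. Proof of Theorem 1

Part (d) follows from (15) and Lemma 3. For the other parts take $b=\max\{b_0+2d,\,2+3/\eta\}$ and $S\in\mathcal S_n$. On $\Omega_n$, no distance exceeds $n^b$. Hence

$$\hat D_n(S)-\tilde D_n(S)=\frac dn(T^X-T^Y), \tag{21}$$

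where each $T$ has the form $\sum_i(u_i-b\log n)^+$. Here $u_i=-\log\rho_S(i)$ for $T^X$, and $u_i=-\log\nu_S(X_i)$ for $T^Y$.

Since $\mathbb E\log\gamma(X_1)<\infty$, the strong law gives, a.s.,

$$\max_{i\le n}\log\gamma(X_i)=o(n),\qquad\Gamma_n:=\sum_{i\le n}(\log\gamma(X_i)-\log n)^+=o(n). \tag{22}$$

If $e$ is a unit eigenvector for $a_1$, then $|\langle e,z\rangle|\le\|z\|_S$. So the right side of (19) is also a lower bound for $\max_l\|U_l-V_l\|_S$, for all $S\in\mathcal S_n$ at once.

*Step 1: Only boundedly many terms matter.* We claim that both sums satisfy

$$T\le4d\max_iu_i^++8d\,\Gamma_n. \tag{23}$$

Let $V_i$ be the neighbor that defines $u_i$. Any set $I$ of $4d$ indices contains $d$ indices whose pairs $(X_i,V_i)$ form a free list. To see this, mark each $X_i$, $i\in I$, independently with probability $1/2$. Keep $i$ if $X_i$ is marked and $V_i$ is not. On average at least $d$ indices are kept, and any $d$ kept pairs are free. Now (19) yields

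$$\min_{i\in I}u_i\le b\log n+2\sum_{i\in I}(\log\gamma(X_i)-\log n)^+.$$

Sort the $u_i$ in decreasing order and cut them into blocks of length $4d$, the last possibly shorter. Each term outside the first block is at most the minimum of the preceding block. Summing proves (23).

*Step 2: Parts (a) and (b).* By Lemma 3 and (21)–(23), it suffices to show that $\max_iu_i^+=o(n)$ uniformly in the permitted $S$.

For (a), we have $\|z\|_S\ge\|z\|/\kappa(S)$. Then (18) and (22) give $u_i\le\log K_n+o(n)$.

For (b), let $Z_1,\dots,Z_d$ be the $d$ nearest neighbors of $X_i$ in the relevant sample. They lie within the $k$-NN distance, and the list $(Z_l,X_i)$ is free. Therefore $u_i\le b_0\log n+2\sum_l\log\gamma(Z_l)$. Here $D(Q\|\mu)<\infty$, so the first part of (22) also holds for the $Y$ sample. The bound is thus $o(n)$.

*Step 3: Part (c).* Along a subsequence, $K_n\ge\exp(\delta n)$ for some $\delta>0$. Let $e$ be a unit normal to the hyperplane through $X_1,\dots,X_d$. Let $S$ have eigenvalue $1/n$ along $e$ and $\exp(\delta n)/n$ on $e^\perp$. Since $k\le d-1$, we have $\rho_S(1)=O(n\exp(-\delta n))$. Hence $T^X\ge\delta n-o(n)$.

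Given $i$ and $j$, put $i'=\min\{i,d\}$. The pair $(X_i,Y_j)$, followed by the pairs $(X_l,X_{i'})$ with $l\le d$ and $l\ne i'$, is a free list. All its differences except the first are orthogonal to $e$. By (19) and (22), $\|X_i-Y_j\|_S\ge\exp(-o(n))$ uniformly in $i,j$. Then (23) gives $T^Y=o(n)$, and (21) and Lemma 3 give $\limsup\mathcal R_n\ge d\delta$. □

### C. Proof of Theorem 2

We use a Poisson approximation as in [6], [15], now for neighborhoods that need not shrink.

*Step 1: Neighborhood masses.* Fix $t>0$ and let $\Lambda_g^n(x)=n\int_{B_{S_n}(x,t)}g$. Suppose first that $g$ is continuous with compact support. With $a_j,e_j$ the eigenvalues and eigenvectors of $S_n$, substitute

$$y=x+\sum_{j\le r}a_jz_je_j+\sum_{j>r}z_je_j.$$

The domain becomes $\sum_{j\le r}z_j^2+\sum_{j>r}z_j^2/a_j^2\le t^2$. By (6), the prefactor $n\prod_{j\le r}a_j$ tends to $\theta$. The integrands are uniformly bounded and have a common compact support. Dominated convergence, followed by integration over $z_1,\dots,z_r$, gives $\Lambda_g^n(x)\to\Lambda_g(x,t)$.

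For any integrable $h$, Fubini's theorem and (14) give $\int|\Lambda_h^n|\,d\mu\le C_t\|h\|_1$. The same bound holds for $\Lambda_h(\cdot,t)$, since the projection of $\mu$ on $W$ has a bounded density. By $L^1$ approximation, $\Lambda_g^n\to\Lambda_g(\cdot,t)$ in $\mu$-measure for every integrable $g$. As $P\ll\mu$, the convergence also holds in $P$-measure.

*Step 2: Expectations.* Given $X_1=x$, the number of $Y$ points in $B_{S_n}(x,t)$ is binomial with parameters $m$ and $\Lambda_q^n(x)/n$. Consequently

$$\mathbb P[\nu_{S_n}(X_1)>t]\to\int\Pi(\lambda\Lambda_q(x,t))p(x)\,dx.$$

The same argument applies to $\rho_{S_n}(1)$, with $\Lambda_p$ in place of $\lambda\Lambda_q$. Now use

$$\mathbb E\log\nu=\int_0^\infty\big(\mathbb P[\nu>t]-1\{t<1\}\big)\frac{dt}t.$$

The range $|\log t|>M$ has absolute integral $\mathbb E(|\log\nu|-M)^+$. This is uniformly small by Lemma 2, and Fatou's lemma gives the same bound for the limit. Bounded convergence on the remaining range proves (8).

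*Step 3: The special case.* If $a_j^*=\infty$ for all $j>r$, then $\Lambda_g(x,t)=v_rt^rg_W(x')$. Frullani's integral gives, for $A,B>0$,

$$\int_0^\infty[\Pi(At^r)-\Pi(Bt^r)]\frac{dt}t=\frac1r\log\frac BA.$$

The integrand has constant sign, and $\log(p_W/q_W)$ is $P$-integrable because $D(p_W\|q_W)\le D(p\|q)$. So the integrals in (8) may be interchanged, which gives (9). □

### D. Proofs of the Corollaries

*Corollary 1:* For $S\in\mathcal S_n$, we have $\mathcal E(S)=na_d^d$ if $a_d\le1$, and $\mathcal E(S)\ge n$ otherwise. Thus $\mathcal E(S_n)=o(n)$ exactly when every limiting shape has $r=d$. In that case (9) equals $D(p\|q)$, and eventually $\kappa(S_n)\le n$. Apply Theorems 1(a) and 2 on each sample path. Convergence in probability follows by passing to a.s. convergent subsequences.

For the converse, take a limiting shape with $r<d$. In its basis, let $q$ be uniform on $[0,1]^d$ and $p$ uniform on $[0,1]^{d-1}\times[0,\epsilon]$. On the support of $p$,

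$$\Lambda_p\le\theta v_rt^r,\qquad\Lambda_q\ge\theta v_r\Big(t^2-\sum_{j>r}(a_j^*)^{-2}\Big)_+^{r/2}.$$

Since $\Pi$ is decreasing, (8) has a finite upper bound independent of $\epsilon$. But $D(p\|q)=\log(1/\epsilon)$. Take $\epsilon$ small and use Theorem 1(d). □

*Corollary 2:* Almost surely no hyperplane contains $d+1$ sample points, so all projected $k$-NN distances are positive. Let $S$ have eigenvalue $n^{-1/r}$ on $W$ and $a\ge1$ on $W^\perp$. For fixed $n$, as $a\to\infty$,

$$\hat D_n(S)\to\frac dr\hat D_n^W-\frac{d-r}r\log\frac m{n-1}.$$

Let $W_n\to W$ along any subsequence, and for each $W_n$ choose $a\ge n$ so that the error in this limit is below $1/n$. Theorems 1(b) and 2 give $\hat D_n^{W_n}\to D(p_W\|q_W)$, for all such sequences on a single event of probability one. On the compact set of $r$-dimensional subspaces, this continuous convergence implies uniform convergence. □

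*Corollary 3:* Lemma 5, applied with sample size $\ell_n$, gives $\mathcal E(\hat C^{1/2})\le\ell_n^{O(1)}=o(n)$ a.s. Apply Corollary 1. An invertible affine map with linear part $A$ replaces $\hat C$ by $A\hat CA^T$, which leaves all whitened distances unchanged. □

### E. Proof of Theorem 3

By Lemma 5(ii), eventually $\mathcal E(\hat C^{1/2})\le(\operatorname{tr}\hat C/c_0)^{(d-1)/2}$. By Corollary 1, it suffices to show that $\operatorname{tr}\hat C=o(n^{2/(d-1)})$ in the appropriate sense. Since $2/\alpha_d-1=2/(d-1)$, Lemma 5(iii) gives this a.s. under (11).

Under (12), put $t_n=n^{1/\alpha_d}$. With probability tending to one, all sample points have norm at most $t_n$. Moreover,

$$\mathbb E\min\{\|X_1\|^2,t_n^2\}=\int_0^{t_n}2t\,\mathbb P[\|X_1\|>t]\,dt=o(t_n^{2-\alpha_d})=o(n^{2/(d-1)}),$$

and likewise for $Y_1$. Markov's inequality finishes the proof. □

### F. Proof of Theorem 4

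Only necessity remains. For $a\in(0,\infty]$, let $L(a)$ be (8) for the shape $(0,\dots,0,a)$ with subspace $W$.

*Step 1: $L(a)\to L_W$ as $a\to\infty$.* Let $a^{(l)}\to\infty$ with $1\le a^{(l)}<\infty$. By Theorem 2, we can choose increasing $n_l$ such that

$$S_l=\operatorname{diag}\big(n_l^{-1/(d-1)},\dots,n_l^{-1/(d-1)},a^{(l)}\big)$$

satisfies $|\Delta_{n_l}(S_l)-L(a^{(l)})|<1/l$. Theorem 2 also gives $\Delta_{n_l}(S_l)\to L_W$, as required.

*Step 2: One large observation spoils the estimate.* Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\hat C^{1/2}$, and $a_j$ their values after normalization by (6). By Lemma 5(iii), the leading $(d-1)\times(d-1)$ block of $\hat C$ eventually has norm at most a nonrandom $C_0^2$. Interlacing and Lemma 5(ii) give $\sqrt{c_0}\le\sigma_1\le\sigma_{d-1}\le C_0$. Hence $a_{d-1}\le Ca_1\to0$.

Also, (6) implies $a_{d-1}\ge n^{-1/(d-1)}$. Let $M_n$ be the largest absolute last coordinate in the pooled sample. Lemma 5(i) gives, with a nonrandom $c_1>0$,

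$$a_d=a_{d-1}\frac{\sigma_d}{\sigma_{d-1}}\ge\frac{\hat C_{dd}^{1/2}}{C_0n^{1/(d-1)}}\ge c_1\frac{M_n-\|X_1\|}{n^{1/\alpha_d}}. \tag{24}$$

If $u$ is one of the first $d-1$ unit eigenvectors, the triangle inequality for the norm $(u^T\hat Cu)^{1/2}$ gives $|u_d|\hat C_{dd}^{1/2}\le2C_0$.

Fix $K>0$ and consider any subsequence on which $M_n\ge Kn^{1/\alpha_d}$. Along it $\hat C_{dd}\to\infty$, so the span of the first $d-1$ eigenvectors tends to $W$. By (20), (24), and Theorem 2, every limit point of $\hat D_n^\circ$ along it is $L(a)$ for some $a\in[c_1K,\infty]$.

By Step 1, choose $K$ and $\epsilon>0$ so that $|L(a)-D(p\|q)|>\epsilon$ on this range. Then a.s., for all large $n$,

$$M_n\ge Kn^{1/\alpha_d}\ \Longrightarrow\ |\hat D_n^\circ-D(p\|q)|>\epsilon. \tag{25}$$

*Step 3: Large observations occur.* The first $d-1$ coordinates have finite variance, so (11) or (12) can fail only through the last coordinate of $X_1$ or $Y_1$. Call that coordinate $\xi$.

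If (11) fails, then $\sum_i\mathbb P[|\xi|\ge K'i^{1/\alpha_d}]=\infty$ for every $K'$. By the second Borel–Cantelli lemma and $m/n\to\lambda$, the premise of (25) a.s. holds infinitely often.

If (12) fails, then $\limsup n\,\mathbb P[|\xi|\ge Kn^{1/\alpha_d}]>0$. The probability of the premise of (25) therefore does not tend to zero. □

### G. Proof of Theorem 5

Order the coordinates so that $\beta_1\le\dots\le\beta_d$. We claim that a.s., uniformly over unit vectors $u$,

$$u^T\hat Cu=n^{o(1)}\sum_ju_j^2n^{2\beta_j}. \tag{26}$$

The upper bound follows from $(u^T\hat Cu)^{1/2}\le\sum_j|u_j|\hat C_{jj}^{1/2}$ and Lemma 5(iii).

For the lower bound, fix $R$ such that $[-R,R]^d$ has positive probability under $P$ and $Q$. Let $\beta_j>0$ and let $\epsilon>0$ be small. Consider sample points $Z$ with $|Z_j|>n^{1/s_j-\epsilon}$ and all other coordinates in $[-R,R]$. By independence of the coordinates, their expected number is $n^{\epsilon s_j+o(1)}$. The probability that there is none is therefore summable, so a.s. one exists for all large $n$. Lemma 5(i) gives

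$$|u_j|n^{1/s_j-\epsilon}\le(2N\,u^T\hat Cu)^{1/2}+O(1).$$

Lemma 5(ii) absorbs the last term, so $|u_j|n^{\beta_j-\epsilon}\le C(u^T\hat Cu)^{1/2}$. For $\beta_j=0$, this inequality follows directly from Lemma 5(ii). This proves (26).

By the Courant–Fischer theorem, the eigenvalues of $\hat C^{1/2}$ are $n^{\beta_j+o(1)}$. Write the factor that normalizes them as $n^{-\omega_n}$. Taking logarithms in (6) gives $\sum_j(\omega_n-\beta_j)^+=1+o(1)$, so $\omega_n\to\omega$. Hence $a_j=n^{\beta_j-\omega+o(1)}$. This tends to zero for $j\le r=\dim W$ and to infinity for $j>r$.

If $u$ is one of the first $r$ unit eigenvectors, (26) gives $|u_j|\le n^{\beta_r-\beta_j+o(1)}\to0$ for $j>r$. So every limiting shape has subspace $W$, and the result follows from (20) and (9). □
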